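# The Linearized Jacobi Method for Transit Equilibrium: A Tight Conditional Lower Bound for One Iteration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The linearized Jacobi method of Wu, Florian and Marcotte scales each hyperpath by a diagonal entry of the cost Jacobian. Their report gives a recursion for obtaining these entries for all origins in one pass. We show that the recursion can be wrong by an exponential factor and that, under the Strong Exponential Time Hypothesis (SETH), it has no comparably fast exact replacement.

Consider networks with $m$ arcs, at most $m^\mu$ origins and at most $m^\nu$ destinations, where $0<\mu\le1$ and $0\le\nu\le1$. Under SETH, for every $\eta>0$ there is a constant $C$ such that neither the diagonal nor the first iterate from the free-flow assignment can be computed with error $m^{-C}$ in time $O(m^{1+\mu+\nu-\eta})$. The exponent $1+\mu+\nu$ is attained by loading each hyperpath separately, while the first iteration of the projection method takes only $O(m^{1+\nu}\log m)$ operations. The construction also proves that SETH implies the $k$-cycle hypothesis for directed graphs.

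**Keywords:** transit assignment, hyperpath, linearized Jacobi method, fine-grained complexity, cycle detection.

## RÉSUMÉ

Sous l'hypothèse forte du temps exponentiel, le chargement séparé de chaque hyperchemin atteint l'exposant optimal pour calculer, à haute précision, la première itération de la méthode de Jacobi linéarisée à partir de l'affectation à vide. La même construction déduit de cette hypothèse celle des $k$-cycles dans les graphes orientés.

**Mots-clés:** transport en commun, hyperchemin, méthode de Jacobi, complexité fine.

## 1 Introduction

This paper concerns the work required by one iteration of an algorithm for the transit equilibrium assignment problem. Passengers in this problem choose strategies, or hyperpaths (Nguyen and Pallottino, 1988; Spiess and Florian, 1989). Computations with hyperpaths are efficient because one pass through the network serves all the origins bound for a given destination.

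Wu, Florian and Marcotte (1991) introduced a model with congestion both at stops and on board. Building on Bertsekas and Gafni (1982), they solved it in hyperpath space by a projection method (PM) and a linearized Jacobi method (LJM). The LJM needed far fewer iterations in their experiments. Its only additional ingredient is the diagonal of the Jacobian of the hyperpath costs, for which Section 3.2.1 of their report states a one-pass recursion. If the recursion were valid, iterations of the two methods would cost about the same. It fails when branches of a hyperpath meet again, and we ask whether any algorithm can take its place.

The closest lower bounds that we know come from outside transportation. Musco et al. (2018) reduced triangle detection to the accurate computation of determinants, traces of inverses and effective resistances. Triangles can be found in time $O(m^{3/2})$ in a graph with $m$ edges, so this approach cannot give a quadratic bound in $m$. Lincoln, Vassilevska Williams and Williams (2018) obtained nearly quadratic bounds for minimum *weight* cycles from a hypothesis on weighted cliques. For unweighted cycles and unrestricted algorithms, their reductions and those of Lincoln and Vyas (2020) approach the exponent $3/2$ from Max-3-SAT. From clique detection they approach $2\omega/3<1.6$, where $\omega$ is the exponent of matrix multiplication. That the true exponent tends to 2 with the length of the cycle has been adopted as a separate assumption, the $k$-cycle hypothesis (Ancona et al., 2019). We know of no earlier derivation of it from SETH.

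Our starting point is that a diagonal entry measures how often two independent passengers on the same hyperpath ride the same line. We let one passenger make $T$ random moves in an integer grid, and the other make one random move multiplied by $T$. The network records positions and sums of squared moves. By strict convexity, the passengers can meet only if the first one repeated the same move $T$ times. A meeting therefore certifies that many separate tests were applied to the same truth assignment, although no node holds more than about half of that assignment.

The convexity argument goes back to Behrend (1946). Related arguments are used to test equality among several parties by Alon, Efremenko and Sudakov (2017), to distil entanglement by Vrana and Christandl (2017), and in reductions by Abboud, Lewi and Williams (2014) and Abboud et al. (2019). Layered graphs that change one block of variables at a time appear in Lincoln, Vassilevska Williams and Williams (2018). The step taken here is to run the equality test one coordinate at a time, which keeps the network sparse.

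We obtain two main results:

1. Under SETH, the product (origins) × (destinations) × (arcs) gives the optimal exponent for computing the first LJM iterate to high accuracy. This holds for acyclic networks with affine costs, equal frequencies and at most two lines to board at a stop.
2. SETH implies the $k$-cycle hypothesis. It also implies nearly quadratic lower bounds for directed girth and for accurate sparse determinants.

Section 2 defines the problems. Section 3 examines the recursion and gives upper bounds. The lower bound is proved in Section 4 and carried over to graphs and matrices in Section 5. Section 6 states what remains open.

## 2 Notation and Formulation

### 2.1 Hyperpaths and costs

The network has $m$ arcs, $n_o$ origins and $n_d$ destinations. Wait arcs have finite frequencies. Walk, in-vehicle and alight arcs involve no waiting.

A hyperpath from $p$ to $q$ is an acyclic subnetwork in which every node lies on a path from $p$ to $q$. At each of its nodes other than $q$ it selects either one arc without waiting or a nonempty set of wait arcs. In the second case the flow divides in proportion to the frequencies, and the expected wait is the reciprocal of their sum.

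Let $\delta_{ak}$ be the probability that a passenger on hyperpath $k$ uses arc $a$. Write $\delta_k=(\delta_{ak})_a$, and let $W_k$ be the total expected wait. Hyperpath flows $h$ produce arc flows $v=\delta h$ and costs

$$S_k(h)=\delta_k^\top s(v)+W_k. \tag{1}$$

Walk and alight arcs have constant costs. In the model of Wu, Florian and Marcotte, a wait arc $a$ and the following in-vehicle arc $b$, on a line of capacity $K$, have costs

$$s_a=\alpha_2\left[\frac{(1-\beta_2)v_a+\beta_2v_b}{K}\right]^\rho,\qquad s_b=\alpha_3t_b+\beta_3\left[\frac{v_b+(\gamma_3-1)v_a}{K}\right]^\rho .$$

Thus $\nabla s$ is block diagonal, with blocks of order at most two.

A *shuttle* is a line of frequency 1 with a single segment. Its wait, in-vehicle and alight arcs carry the same flow $v$. When $\rho=1$ their total cost is $t+\lambda v$, where $t$ is a fixed time and $\lambda=(\alpha_2+\beta_3\gamma_3)/K$. We call $\lambda$ the *slope* of the shuttle.

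### 2.2 The two methods

We start both methods from the customary initial flow, which puts each demand on a shortest hyperpath for the costs $s(0)$. An iteration at $h$ first adds a shortest hyperpath for $s(\delta h)$ to the working set of each origin-destination pair. It then minimizes

$$\sum_k\left[(h'_k-h_k)S_k(h)+\frac{B_k}{2\alpha}(h'_k-h_k)^2\right] \tag{2}$$

over the feasible flows $h'$ on the working sets. Here $\alpha>0$ is the step parameter. For the PM we take $B_k=1$. For the LJM,

$$B_k=\frac{\partial S_k}{\partial h_k}=\delta_k^\top\nabla s(v)\,\delta_k. \tag{3}$$

### 2.3 The computational problems

For the lower bound we use the parameters of the first experiment in the source: $\rho=\alpha_2=\alpha_3=\beta_3=1$, $\beta_2=1/2$ and $\gamma_3=3/2$. The blocks of order two are then positive definite. An instance with these parameters is *simple* if:

- the network is acyclic and all its lines are shuttles;
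- at most two shuttles can be boarded at any stop;
- all shuttles but one have slope 1;
- each origin has demand 1 to each destination;
- the data have $O(\log m)$ bits each;
- the shortest hyperpaths are unique at the initialization and in the first iteration.

On a simple instance, (3) becomes

$$B_k=\sum_{\text{shuttles }e}\lambda_e\,\delta_{ek}^2. \tag{4}$$

Proposition 3.2.1 of the source omits the off-diagonal entries of $\nabla s$ from (3). On simple instances this multiplies every $B_k$ by $3/5$, which amounts to a change of $\alpha$. Our lower bound therefore holds for either formula.

We study two problems. Each asks for one number per origin-destination pair.

**DIAGONAL.** Find $B_k$ for the initial hyperpath $k$.

**STEP.** Find the flow that the first LJM iteration moves to the new hyperpath.

SETH (Impagliazzo and Paturi, 2001) asserts that for every $\eta>0$ there is a clause width $w$ such that satisfiability of $w$-CNF formulas in $n$ variables cannot be decided in time $O(2^{(1-\eta)n})$. We use the version that includes bounded-error randomized algorithms, and our lower bounds apply to such algorithms.

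## 3 Computation of the Diagonal

### 3.1 The one-pass recursion

Let $P_a$ be the probability of taking arc $a$ from its tail. The 1991 report computes the diagonal entry for the hyperpath from $p$ to $q$ by

$$\widehat B_q=0,\qquad \widehat B_p=\sum_{a=(p,p')}P_a^2\left(\widehat B_{p'}+\frac{\partial s_a}{\partial v_a}\right). \tag{5}$$

For each arc, (5) adds the squared probabilities of the paths leading to it. The derivative requires the square of the sum of these probabilities.

**Proposition 3.1.1** *Even for separable affine costs, (5) can underestimate (3) by a factor $2^{\Omega(m)}$.*

**Proof.** Take $\rho=1$, $\beta_2=0$ and $\gamma_3=1$. Place $n$ pairs of parallel shuttles of slope $\lambda=2^{-n}$ in series, followed by one shuttle of slope 1. The hyperpath that uses all of them has $B_k=1+n\lambda/2$. In (5), each pair replaces the current value $\widehat B$ by $(\widehat B+\lambda)/2$. The result is $\lambda+2^{-n}(1-\lambda)<2^{1-n}$. □

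### 3.2 Upper bounds

The following bounds use standard techniques. Part 3 applies random projections in the manner of Spielman and Srivastava (2011). We count a square root or the evaluation of an arc cost or derivative as one operation.

**Proposition 3.2.1** *Consider iteration $l\ge1$.*

1. *The PM needs $O(l\,n_d\,m\log(lm))$ operations.*
2. *The LJM needs $O(l\,n_o n_d\,m)$ additional operations.*
3. *Suppose that $\nabla s+\nabla s^\top$ is positive semidefinite and $0<\varepsilon<1$. With probability at least $1-1/m$, all the required $B_k$ can be estimated within a factor $1\pm\varepsilon$ in $O(l\,n_d\,m\,\varepsilon^{-2}\log(lm))$ operations.*

**Proof.** For each destination, the algorithm of Spiess and Florian (1989) finds in $O(m\log m)$ operations one acyclic strategy that contains a shortest hyperpath from every origin. We store these strategies, at most $l+1$ per destination.

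For a stored strategy and any arc vector $\zeta$, one backward pass gives $\zeta^\top\delta_k$ and $W_k$ for all origins. One forward pass loads the flows of all origins. A backward pass also identifies the origins for which two strategies give the same hyperpath. Finally, (2) is solved for each pair by sorting. This proves part 1.

One forward pass from a single origin gives $\delta_k$, and hence $B_k$, in $O(m)$ operations. This proves part 2.

For part 3, factor the symmetric part of $\nabla s$ block by block as $U^\top U$, so that $B_k=\|U\delta_k\|^2$. For any $N$ fixed vectors $u$, the average of $(\zeta^\top u)^2$ over $O(\varepsilon^{-2}\log(Nm))$ independent random sign vectors $\zeta$ lies within a factor $1\pm\varepsilon$ of $\|u\|^2$ for all of them, with probability at least $1-1/m$ (Achlioptas, 2003). Each sign vector requires one backward pass per strategy, with arc vector $U^\top\zeta$. □

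## 4 A Lower Bound for One Iteration

### 4.1 Programs that read their input in rounds

Let $Q=2^r\ge4$ and $[Q]=\{0,\dots,Q-1\}$. Fix integers $d\ge1$ and $0\le d_1,d_2\le d$. An input is a triple

$$x\in X=[Q]^{d_1}\times\{0\}^{d-d_1},\qquad y\in[Q]^d,\qquad z\in[Q]^{d_2}.$$

In the network, the origin will determine $x$, the destination will determine $z$, and vehicle arrivals will determine $y$.

A *program* has $R$ states, including an initial state $\psi_0$ and some accepting states. It runs for $T\ge1$ rounds, numbered $i=0,\dots,T-1$. Round $i$ consists of:

- $d$ *ordinary steps*, the $j$th of which replaces the state $\psi$ by $F_{ij}(\psi,x_j,y_j)$;
- then $d_2$ *destination steps*, the $j$th of which replaces $\psi$ by $F'_{ij}(\psi,z_j)$.

We extend $F_{ij}$ by leaving the state unchanged when its second argument lies outside $[Q]$. Let $N(x,z)$ be the number of vectors $y$ for which the program ends in an accepting state.

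### 4.2 The network of a program

A *fan* from a node to $Q$ other nodes is a complete binary tree of depth $r$, rooted at the first node and having the others as leaves. Its edges are shuttles. A passenger who accepts both shuttles at every stop reaches each leaf with probability $1/Q$.

**Common part.** There is one destination for each $z$. A *hub* has a walk arc to every destination. For $1\le j\le d_2$ and $c\in[Q]$, an *exit* $(j,c)$ has walk arcs to exactly those destinations with $z_j=c$. There are *terminals* labelled $(u,\sigma)\in\mathbb Z^d\times\mathbb Z$, each with one shuttle to the hub. One further stop has a single shuttle to the hub, called the *bypass*.

**Long branch.** This branch has a layer of nodes before each step of the program and one after the last step. Within a layer, nodes are labelled $(u,\sigma,\psi)$. The first layer consists of the nodes $L_x=(x,0,\psi_0)$ for $x\in X$.

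At ordinary step $j$ of round $i$, the node $(u,\sigma,\psi)$ has a fan to the following nodes of the next layer, where $\mathbf e_j$ is the $j$th unit vector:

$$\bigl(u+c\,\mathbf e_j,\ \ \sigma+c^2,\ \ F_{ij}(\psi,\,u_j-ic,\,c)\bigr),\qquad c\in[Q]. \tag{6}$$

At destination step $j$ of round $i$, the node has $Q$ walk arcs to new stops indexed by $c\in[Q]$. Two shuttles leave stop $c$. One goes to the exit $(j,c)$. The other goes to the node $(u,\sigma,F'_{ij}(\psi,c))$ of the next layer.

A node of the last layer has one walk arc. It leads to the terminal $(u,\sigma)$ if $\psi$ is accepting, and to the hub otherwise.

**Short branch.** This branch has $d+1$ layers, with nodes labelled $(u,\sigma)$. The first consists of the nodes $L'_x=(x,0)$ for $x\in X$. For $j=1,\dots,d$, a node of the $j$th layer has a fan to the nodes

$$(u+Tc\,\mathbf e_j,\ \ \sigma+Tc^2),\qquad c\in[Q], \tag{7}$$

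of the next layer. A node of the last layer has a walk arc to the terminal with the same label.

In both branches, and among the terminals, we create only the nodes that can be reached from the first layers.

**Origins.** Each $x\in X$ has three origins $p^1_x,p^2_x,p^3_x$. Each origin has one walk arc to the bypass stop and another to a private stop with a single *access shuttle*. The access shuttle of $p^1_x$ goes to $L_x$, and that of $p^2_x$ goes to $L'_x$. That of $p^3_x$ goes to a new stop with two shuttles, one to $L_x$ and one to $L'_x$. All demands equal 1.

**Size.** Every label satisfies $0\le u_j<(T+1)Q$ and $0\le\sigma<TdQ^2$. There are $O(Td)$ layers, and each node of a layer accounts for $O(Q)$ arcs. The hub and exits have at most $(d+1)Q^d$ outgoing arcs. The short branch reaches at least $Q^d$ terminals. Hence

$$Q^d\le m=O\!\left(T^2d^2(T+1)^d\,R\,Q^{d+3}\right),\qquad n_o=3Q^{d_1},\qquad n_d=Q^{d_2}. \tag{8}$$

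The network can be built layer by layer in time $m\log^{O(1)}m$, plus $O(m)$ evaluations of the transition maps.

**Costs.** The bypass has slope $\Lambda=\lceil\alpha\rceil m^3$. All other shuttles have slope 1.

To define the fixed times, regard each shuttle or walk arc as one link. Let $\phi(p)$ be twice the largest number of links on a path from node $p$ to a destination. Let $\theta(p)$ be $0$, $1$ or $1/2$ according as $p$ is left by walk arcs, one shuttle or two shuttles. A link from $p$ to $p'$ receives the fixed time

$$\phi(p)-\phi(p')-\theta(p)\ \ge\ 1. \tag{9}$$

The bypass receives an additional time $1/2$.

### 4.3 Analysis of the network

The *canonical rule* for destination $z$ avoids the bypass, accepts every shuttle at every stop it visits, and chooses $c=z_j$ at each destination step $j$. From an exit or the hub it walks to $z$.

**Proposition 4.3.1** *For each pair, the canonical rule gives the unique shortest hyperpath at zero flow. After these hyperpaths are loaded, the route through the bypass is the unique shortest hyperpath. In particular, the instance is simple.*

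**Proof.** Accepting only one of two shuttles raises the wait from $1/2$ to $1$. The terms in $\phi$ from (9) telescope along every path. A hyperpath $k$ from origin $p$ therefore has cost

$$S_k=\phi(p)+\tfrac12E_k+\tfrac12\,\mathbf 1[k\text{ uses the bypass}]+\sum_e\lambda_e\delta_{ek}v_e, \tag{10}$$

where $E_k$ is the expected number of visited two-shuttle stops at which only one shuttle is accepted.

At zero flow, the cost equals $\phi(p)$ exactly when $k$ avoids the bypass and $E_k=0$. Such a hyperpath sends positive flow to the exit $(j,c)$ whenever it chooses $c$ at a destination step $j$. This exit leads to $z$ only if $c=z_j$. So the canonical hyperpath is the only one of cost $\phi(p)$, and all others cost more.

After loading, each access shuttle carries $n_d\ge1$ units and the bypass is empty. Every hyperpath through an access shuttle then costs at least $\phi(p)+1$. The only other hyperpath uses the bypass and costs $\phi(p)+1/2$. □

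**Proposition 4.3.2** *Consider a path through all the layers of the long branch, starting at $L_x$. Let $c_{ij}$ be its choice in (6) at ordinary step $j$ of round $i$. For $y\in[Q]^d$, its final label satisfies*

$$(u,\sigma)=(x+Ty,\ T\|y\|^2) \tag{11}$$

*if and only if $c_{ij}=y_j$ for all $i$ and $j$. If this holds and the path chooses $z_j$ at every destination step $j$, its final state is that of the program on $(x,y,z)$.*

**Proof.** The final label has $u_j=x_j+\sum_ic_{ij}$ and $\sigma=\sum_{i,j}c_{ij}^2$. Thus the choices $c_{ij}=y_j$ give (11). Conversely, (11) implies

$$\sum_{i,j}(c_{ij}-y_j)^2=T\|y\|^2-2\sum_jy_j\cdot Ty_j+T\|y\|^2=0.$$

On such a path, $u_j=x_j+iy_j$ just before ordinary step $j$ of round $i$. The last two arguments of $F_{ij}$ in (6) are therefore $x_j$ and $y_j$, and the path follows the computation of the program. □

Let $B^1_{xz},B^2_{xz},B^3_{xz}$ be the diagonal entries of the canonical hyperpaths from $p^1_x,p^2_x,p^3_x$ to $z$.

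**Proposition 4.3.3** *For all $x$ and $z$,*

$$4B^3_{xz}-B^1_{xz}-B^2_{xz}-4=\frac{2\,N(x,z)}{Q^{(T+1)d}\,2^{Td_2}}. \tag{12}$$

**Proof.** Let $\xi_e$ and $\xi'_e$ be the probabilities of riding shuttle $e$ under the canonical rule for $z$, starting from $L_x$ and $L'_x$ respectively. By (4),

$$B^1_{xz}=1+\|\xi\|^2,\qquad B^2_{xz}=1+\|\xi'\|^2,\qquad B^3_{xz}=\tfrac32+\tfrac14\|\xi+\xi'\|^2 .$$

The left side of (12) is therefore $2\xi^\top\xi'$. Only shuttles that leave terminals can contribute to this product.

From $L'_x$, the passenger reaches each of the $Q^d$ distinct terminals $(x+Ty,T\|y\|^2)$ with probability $Q^{-d}$, and reaches no other terminal.

By Proposition 4.3.2, the canonical rule has exactly one path from $L_x$ to this terminal if the program accepts $(x,y,z)$, and none otherwise. That path crosses $Td$ fans and avoids $Td_2$ exits, so its probability is $Q^{-Td}2^{-Td_2}$. Summing over $y$ gives (12). □

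No path contains more than $H=1+T(dr+d_2)$ stops with two shuttles. Consequently, for every canonical hyperpath $k$,

$$B_k\in4^{-H}\mathbb Z,\qquad 1\le B_k\le m,\qquad\text{and}\qquad 4^H\le4m^{4T}. \tag{13}$$

The last inequality uses $d_2\le dr\le\log_2m$.

**Proposition 4.3.4** *For a given pair, let $k$ be the canonical hyperpath and $k'$ the bypass route. Put $\Delta=S_k-S_{k'}$ at the initial flow. The first LJM iteration moves the amount*

$$\tau=\frac{\alpha\Delta}{B_k+\Lambda} \tag{14}$$

*from $k$ to $k'$. For fixed $\alpha$ and large $m$, the exact value of $\Delta$ and an estimate of $\tau$ with error $\varepsilon\le m^{-4}$ give $B_k$ with error $O(m^6\varepsilon)$.*

**Proof.** The total demand is at most $m^2$, so (10) gives $1/2\le\Delta\le m^3$. Also $B_{k'}=\Lambda$. Problem (2) asks for the minimum of

$$-\tau\Delta+\frac{B_k+\Lambda}{2\alpha}\,\tau^2,\qquad 0\le\tau\le1.$$

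The unconstrained minimizer is (14), and it lies in $(0,1)$ by the choice of $\Lambda$.

Since $B_k\le\Lambda$, we have $\tau\ge\alpha/(4\Lambda)$. For large $m$ an estimate $\tilde\tau$ with error $\varepsilon\le m^{-4}$ is therefore at least $\tau/2$. It follows that

$$\left|\left(\frac{\alpha\Delta}{\tilde\tau}-\Lambda\right)-B_k\right|=(B_k+\Lambda)\frac{|\tau-\tilde\tau|}{\tilde\tau}\le\frac{16\Lambda^2}{\alpha}\,\varepsilon=O(m^6\varepsilon).\qquad\square$$

All the numbers $\Delta$ can be found exactly with one forward and one backward pass per destination. This takes $O(n_dm)$ operations on numbers of $O(H+\log m)$ bits.

### 4.4 The main theorem

**Theorem 4.4.1 (Lower Bound Theorem)** *Fix a rational $\alpha>0$ and numbers $0<\mu\le1$, $0\le\nu\le1$ and $\eta>0$. Consider simple instances with $n_o\le m^\mu$ and $n_d\le m^\nu$.*

1. *Under SETH, there is a constant $C$ such that neither DIAGONAL nor STEP can be solved with absolute error $m^{-C}$ in time $O(m^{1+\mu+\nu-\eta})$.*
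2. *Suppose that one of the two problems can be solved exactly in time $m^{1+\mu+\nu-\eta}D^{O(1)}$, where $D$ is the number of arcs on a longest path. Then, for some $\eta'>0$, the satisfying assignments of deterministic branching programs with $n$ variables and size $2^{o(n)}$ can be counted in time $O(2^{(1-\eta')n})$.*

**Proof.** We may assume $\eta\le\mu$. Put $\kappa=1+\mu+\nu\le3$. For a large constant $d$, to be fixed below, let

$$d_1=\lfloor\mu d\rfloor-1,\qquad d_2=\lfloor\nu d\rfloor,\qquad M=d_1+d+d_2.$$

Then $\kappa d-3\le M\le\kappa d$. Divide the $n$ Boolean variables into $M$ blocks of $r=\lceil n/M\rceil$ bits, adding dummy variables if necessary. The blocks are the free coordinates of $(x,y,z)$, and $Q\le2\cdot2^{n/M}$. By (8), the network of any program with these dimensions has $n_o\le m^\mu$ and $n_d\le m^\nu$.

*Part 1.* By SETH, choose $w$ so that $w$-CNF satisfiability has no algorithm with running time $O(2^{(1-\eta/4)n})$. Choose $d$ so large that $d_1\ge0$, $M\ge w$ and

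$$\frac{(d+w+3)(\kappa-\eta)}{M}<1-\frac\eta4. \tag{15}$$

This is possible because the left side tends to $1-\eta/\kappa\le1-\eta/3$.

Given a formula, define a program with one round for each set of $w$ blocks. During that round it stores those blocks as they are read. In the last step of the round it tests all clauses whose variables lie in them, and then clears its storage. One further bit records whether every test so far has succeeded.

Each clause is tested in some round, so the program accepts exactly the satisfying assignments. It has $T=\binom Mw$ rounds and $R=2Q^w$ states. Since $d$ and $T$ are constants, (8) gives

$$m=O(Q^{d+w+3}). \tag{16}$$

Set $C=4T+7$ and suppose that one of the two problems can be solved as in the statement. For DIAGONAL we obtain every canonical $B_k$ with error $m^{-C}$. For STEP, Proposition 4.3.4 gives every such $B_k$ with error $O(m^{-4T-1})$. In either case, (13) shows that for large $n$ rounding to the nearest multiple of $4^{-H}$ recovers $B_k$ exactly. Equation (12) then gives all the numbers $N(x,z)$, and the formula is satisfiable if and only if one of them is positive.

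Building the network, computing the numbers $\Delta$ and processing the output take time $m^{1+\nu}n^{O(1)}$. Since $1+\nu\le\kappa-\eta$, the total time is $m^{\kappa-\eta}n^{O(1)}$. By (15) and (16) this is $O(2^{(1-\eta/4)n})$, contrary to the choice of $w$.

*Part 2.* Choose $d$ as above with $w=0$. Let the state of our program be the current node of the branching program. At each step, follow the branching program for as long as it queries variables in the blocks being read. Each round advances at least one node until a sink is reached, so we may take $T=R=2^{o(n)}$.

Now $m\le2^{o(n)}Q^{d+3}$, while $D$ and $H$ are at most $2^{o(n)}$. The exact output gives the numbers $N(x,z)$ through (14) and (12). Their sum is the required count, multiplied by a known power of two for the dummy variables. The total time is $m^{\kappa-\eta}2^{o(n)}$, which is $O(2^{(1-\eta/4)n})$ by (15). □

Proposition 3.2.1 shows that the exponent is best possible. On the instances of part 1, exact computation involves only numbers of $O(\log m)$ bits, so operation counts and running times agree up to logarithmic factors. Table 4.4.1 lists the resulting exponents of $m$.

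| Origins, destinations | PM, upper bound | LJM at high accuracy, optimal under SETH |
|---|---|---|
| up to $m$, one | $1$ | $2$ |
| up to $m$, up to $m$ | $2$ | $3$ |
| up to $m^\mu$, up to $m^\nu$ | $1+\nu$ | $1+\mu+\nu$ |

Table 4.4.1 Exponents for the first iteration

Part 2 shows that the lower bound for exact computation needs much less than SETH. It is enough that satisfiability be hard for branching programs of subexponential size, an assumption of the kind introduced by Abboud et al. (2016).

## 5 Consequences for Graphs and Matrices

Reversing the short branch turns a meeting of the two passengers into a directed cycle. Part 1 of the next theorem is the $k$-cycle hypothesis. That it implies part 2 was observed by Dalirrooyfard and Vassilevska Williams (2020).

**Theorem 5.0.1** *Assume SETH. For every $\eta>0$ there are constants $\ell$ and $C$ such that none of the following can be done in time $O(m^{2-\eta})$:*

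1. *deciding whether a directed graph with $m$ arcs has a cycle of length $\ell$;*
2. *approximating the length of a shortest cycle of an unweighted directed graph with $m$ arcs within a factor smaller than 2;*
3. *computing, with absolute error $m^{-C}$, the determinant of a strictly diagonally dominant matrix with unit diagonal and $m$ nonzero entries of $O(\log m)$ bits.*

**Proof.** We may assume $\eta\le1$. Choose $w$ as in the proof of Theorem 4.4.1, and use the program for a $w$-CNF formula with $d_1=d$ and $d_2=0$.

Keep only the two branches and the terminals, and replace each fan by $Q$ direct arcs. Identify each last-layer node of the short branch with its terminal. Reverse all arcs of the short branch, and identify $L'_x$ with $L_x$.

The resulting graph has $O(Q^{d+w+3})$ arcs. Its nodes form $\ell=(T+1)d+1$ cyclically ordered layers, and every arc goes from one layer to the next. All closed walks therefore have length divisible by $\ell$.

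A cycle of length $\ell$ consists of a long-branch path and a reversed short-branch path with the same $x$ and the same terminal. By Proposition 4.3.2, such a cycle exists if and only if the formula is satisfiable. Otherwise every cycle has length at least $2\ell$. So an algorithm for task 1 or 2 decides satisfiability.

For task 3, let $V$ be the number of nodes and $A$ the adjacency matrix. Since $0\le\operatorname{tr}A^j\le V^j$,

$$-\log\det(I-V^{-3}A)=\sum_{j\ge1}\frac{\operatorname{tr}A^j}{j\,V^{3j}}.$$

The sum is at least $V^{-3\ell}$ if there is a cycle of length $\ell$. Otherwise it is at most $\sum_{j\ge2\ell}V^{-2j}\le2V^{-4\ell}$. The matrix has at least $V$ and at most $O(Q^{d+w+3})$ nonzero entries. For large $V$, the choice $C=3\ell+1$ therefore separates the two cases.

In each case, an algorithm with running time $O(m^{2-\eta})$ decides satisfiability in time

$$2^{\,n(d+w+3)(2-\eta)/(2d)}\,n^{O(1)}.$$

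For a large enough constant $d$ this is $O(2^{(1-\eta/4)n})$, a contradiction. □

The length $\ell$ must grow as $\eta$ decreases, because a cycle of fixed length $\ell$ can be detected in time $O(m^{2-1/\lceil\ell/2\rceil})$ (Alon, Yuster and Zwick, 1997).

Theorem 5.0.1 and part 1 of Theorem 4.4.1 also hold if SETH is replaced by the assumption that Max-3-SAT cannot be solved in time $O(2^{(1-\eta)n})$ for any $\eta>0$. Take $w=3$, assign each clause to one round, and let the program count the satisfied clauses and compare the total with a threshold. This multiplies $R$ by $n^{O(1)}$ and leaves the proofs unchanged. For directed cycles, the earlier exponent $3/2$ is thus raised to 2 under the same assumption.

## 6 Conclusions

Hyperpath costs and arc loads can be computed for all origins together. Under SETH, the Jacobi diagonal allows no polynomial saving of this kind when high accuracy is required, and neither does the first LJM iterate. A comparison of the two methods by iteration counts can therefore hide a factor of nearly the number of origins.

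The result concerns one iteration and does not bound the time needed to find an equilibrium by other means. It also depends on high accuracy: for monotone costs, Proposition 3.2.1 estimates the diagonal within any fixed relative error at about the cost of a PM iteration. Our constant $C$ depends on $\eta$, so the optimal dependence on the accuracy between these two regimes remains open.
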